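# The Price of Learning That Metadata Are Enough: Multi-Task Bandits with Unknown Variance Components

Claude

*Autonomous unpublished manuscript*

## Abstract

In metadata-based multi-task bandits, a random-effect covariance $\Sigma$ describes how much tasks differ beyond what their metadata explain. We ask what it costs to be unsure of $\Sigma$ when the metadata in fact explain everything. Consider $N=T^{\Theta(1)}$ concurrent tasks of horizon $T$ with separated mean rewards. Among algorithms whose regret per task is $T^{\beta+o(1)}$ uniformly in $\Sigma$, the optimal regret at $\Sigma=0$ is asymptotically
$$\frac{(1-\beta)^2\sigma^2}{\kappa}\sum_{a:\Delta_a>0}\frac{\log^2T}{\Delta_a}.$$
Here $\Delta_a$ is the smallest gap of arm $a$ over the metadata, and $\kappa$ is a universal constant given by a Brownian stopping problem. Multi-task Thompson sampling cannot reach this rate. In a two-armed example, every rule for learning the variance from the rewards either loses the guarantee or pays $\Omega(\log^3T)$. Empirical Bayes has worst-case regret $NT^{1-o(1)}$.

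## 1 Introduction

Many applications involve a large collection of related bandit tasks, each described by static features called metadata. Wan, Ge and Song [1] model the mean rewards of a task as a linear function of its metadata plus a Gaussian random effect with covariance $\Sigma$. Their multi-task Thompson sampling algorithm (MTTS) uses $\Sigma$ to decide how far to pool. Their analysis takes $\Sigma$ as known. For practical use they suggest fitting it by empirical Bayes, so that the algorithm adjusts to the quality of the metadata [1, Appendix D.3].

The gain from such an adjustment is largest at $\Sigma=0$, where the regret need only be logarithmic in the number of tasks. This raises a question: *how much regret is needed to establish that the metadata are enough, and does MTTS spend it well?*

The difficulty comes from arms that look bad for every task. Suppose an arm trails by $\Delta$, but has a random effect of variance $s=\Delta^2/(2\gamma\log T)$. It is then best on about a $T^{-\gamma}$ fraction of the tasks, and overlooking them costs about $NT^{1-\gamma}$. Excluding this possibility takes order $\log T$ nats of evidence. A pull yields order $s$ nats when pulls are repeated within a task, and only order $s^2$ nats when they are scattered across tasks. These two designs lead to $\log^2T$ and $\log^3T$.

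**Contribution.** First, we prove a $\log^2T$ lower bound for every order of interactions. Second, we give an algorithm that matches its constant. It audits order $\log T$ tasks and uses an optimal stopping rule to decide when to leave each one. Third, we prove that MTTS scatters its pulls however it learns the variance. This gives a $\log^3T$ lower bound, the exact regret under standard hyperpriors, and the failure of empirical Bayes.

## 2 Related Work

Analyses of hierarchical Thompson sampling typically assume a known task covariance [1–4]. Those that estimate it keep its eigenvalues away from zero [5, 6], which excludes our question. Empirical Bayes variance estimates are also used in mobile health bandits [7].

The closest lower bound is due to Wang et al. [8]. For a fixed number $N$ of tasks with arbitrary unknown differences, they show that an algorithm with polynomially sublinear regret pays order $N\log T$ even on identical tasks. In our regime, Gaussian random effects replace the factor $N$ by $\log T$. The closest algorithm is that of Ghosh et al. [9], who test a linear model and then run either a linear or an unstructured bandit algorithm. We borrow that architecture. Lai's $\log^2T$ Bayes regret [10] has a different cause, namely near-ties between arms; our gaps at $\Sigma=0$ are bounded away from zero.

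Our proofs use the change of measure of Lai and Robbins [11], in the form given in [12], and Robbins's normal mixture likelihood ratio [13]. Designing an experiment against the hardest alternative goes back to Chernoff [14], and $\kappa$ is a Gittins index [15]. It is classical that a small variance component $s$ is best estimated from groups of size about $\sigma^2/s$ [16], and sequential tests for variance components appear in [17, 18]. We know of no earlier result on the regret needed to exclude one.

## 3 Multi-task MAB with Unknown Variance Components

There are $N$ tasks and $K$ arms. Task $i$ has i.i.d. metadata $x_i$, revealed at its first visit. We use the linear mixed model of [1]:
$$r_{i,a}=\phi(x_i,a)^T\theta+\delta_{i,a},\qquad \delta_i\overset{iid}{\sim}\mathcal N(0,\Sigma),\qquad R_{i,t}=r_{i,A_{i,t}}+\epsilon_{i,t}.$$
The errors are i.i.d. $\mathcal N(0,\sigma^2)$. Metadata, random effects and errors are independent. The agent knows $\phi,\sigma,N,T$, but neither $\theta\in\mathbb R^d$ nor $\Sigma$.

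Each task is visited $T$ times, in an order fixed in advance. The *concurrent* order cycles through $1,\dots,N$. An order is *first-in-first-out* (FIFO) if, for every $t$, the $t$-th visits occur in order of task index. The concurrent and sequential orders are both FIFO.

We fix $\theta$ and the metadata distribution, let $T\to\infty$, and write
$$BR(\Sigma)=\mathbb E\sum_{i\le N}\sum_{t\le T}\big(\max_a r_{i,a}-r_{i,A_{i,t}}\big).$$
At $\Sigma=0$ the oracle Thompson sampler of [1] makes no mistakes, so $BR(0)$ is also the multi-task regret defined there.

**Definition.** For $\beta\in[0,1)$, an algorithm is *$\beta$-safe* if $\sup_{0\preceq\Sigma\preceq I}BR(\Sigma)\le NT^{\beta+o(1)}$.

The usual $\tilde O(N\sqrt{KT})$ guarantee corresponds to $\beta=1/2$. Throughout, $L=\log T$ and $b=1-\beta$. We also set
$$\Delta(x,a)=\max_{a'}\big(\phi(x,a')-\phi(x,a)\big)^T\theta,\qquad \Delta_a=\operatorname*{ess\,inf}_x\Delta(x,a).$$
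Arm $a$ is *dominated* if $\Delta_a>0$.

## 4 Algorithm: Audit-then-Pool

### 4.1 Evidence from one task

After rescaling, the summed residuals of one arm in one task form a Brownian motion $W$ whose drift is the random effect. Suppose the drift has law $\mathcal N(\zeta,1/\gamma)$. The likelihood ratio against zero drift at time $u$ is then
$$\exp\Big\{-\ell_\gamma(u,W_u)+\frac{\gamma\zeta W_u}{\gamma+u}-\frac{\gamma\zeta^2u}{2(\gamma+u)}\Big\},\qquad \ell_\gamma(u,w)=\frac12\log\Big(1+\frac u\gamma\Big)-\frac{w^2}{2(\gamma+u)}.\tag{1}$$
Thus $\ell_\gamma$ measures the evidence for homogeneity. For a standard Brownian motion and a bounded stopping time $\tau$, Itô's formula gives
$$\mathbb E\,\ell_\gamma(\tau,W_\tau)=\frac12\,\mathbb E\int_0^\tau\frac{W_u^2}{(\gamma+u)^2}\,du.\tag{2}$$
Taking the supremum over bounded stopping times with $\mathbb E\tau>0$, define
$$\kappa=\sup_\tau\frac1{\mathbb E\tau}\,\mathbb E\int_0^\tau\frac{W_u^2}{(1+u)^2}\,du.$$

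Since $2\ell_1(u,w)\le u$, we have $\kappa\le1$. The best deterministic time gives the ratio $0.216\ldots$. Stopping at time $3$ if $|W_1|>1.2$, and at time $1$ otherwise, gives $0.281\ldots$. Hence $0.28<\kappa\le1$, and it pays to stay longer with the tasks that look unusual.

### 4.2 The algorithm

Fix $\eta\in(0,1/4)$. Lemma 3 supplies a stopping rule $\tau$ that takes values in a grid $\{h,2h,\dots,U\}$ and depends only on $|W|$ at the grid points. It satisfies
$$\psi(\gamma):=\mathbb E\,\ell_\gamma(\tau,W_\tau)\ \ge\ \frac{2(1-\eta)\kappa\,\mathbb E\tau}{b^2}\,(b-\gamma)\qquad\text{for all }\gamma>0.\tag{3}$$
Set
$$M_1=\Big\lceil\frac{(1+\eta)b^2L}{2(1-\eta)\kappa\,\mathbb E\tau}\Big\rceil,\qquad M_2=\lceil L^2\rceil,\qquad N_1=K\lceil L^{7/4}\rceil,\qquad N_2=K\lceil L^3\rceil.$$

**Algorithm 1: Audit-then-Pool (ATP).** Stage $k=1,2$ uses the next $(K+1)N_k$ tasks. The first $N_k$ are pilot tasks, and the rest form one pool of size $N_k$ per arm. In each of these tasks, the stage begins at visit $(k-1)\lceil L^2\rceil+1$.

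1. **Pilot.** Pilot task $i$ pulls arm $1+(i\bmod K)$ once. Let $\hat\theta$ be the least squares estimate from these pulls, and $\hat\Delta(x,a)$ the gaps under $\hat\theta$. Let $\hat\Delta_a$ be the minimum of $\hat\Delta(x_i,a)$ over pilot tasks, and put
$$D_a=\max\{(1-\eta)\hat\Delta_a,\ L^{-1/8}\},\qquad m_a=h^{-1}\lceil2h\sigma^2L/D_a^2\rceil.$$
2. **Audit.** Take the first $M_k$ tasks of pool $a$ with $\hat\Delta(x_i,a)\le(1+\eta)\hat\Delta_a$. In each, pull arm $a$ repeatedly. Let $W_u$ be the sum of the first $um_a$ residuals $R-\phi(x_i,a)^T\hat\theta$, divided by $\sigma\sqrt{m_a}$. Stop according to $\tau$, and record $\ell^{(i)}_\gamma=\ell_\gamma(\tau,W_\tau)$.
3. **Test.** Wait until all tasks of the stage have had $k\lceil L^2\rceil$ visits. Arm $a$ passes if $M_k$ tasks were audited and
$$\sum_i\ell_\gamma^{(i)}\ge(b-\gamma)L\qquad\text{for every }\gamma\in(0,b).\tag{4}$$
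4. **Verdict.** If all arms pass, play greedily with respect to $\hat\theta$ at every remaining visit. Otherwise go to the next stage. If stage 2 also fails, start a separate UCB algorithm in every task.

All other visits before the final verdict follow an *interim rule*. It keeps $V=I+\sum\phi\phi^T$ and the ridge estimate built from its own recorded pulls. If some arm has $\phi^TV^{-1}\phi>L^{-3/2}$, it pulls the first such arm and records the result. Otherwise it plays greedily and records nothing.

An audit lasts at most $Um_a=O(L^{5/4})$ visits. For large $T$, the steps can therefore be carried out in every FIFO order.

## 5 Regret Analysis

**Assumption 1.** The features are bounded, and $\sum_a\mathbb E[\phi(x,a)\phi(x,a)^T]\succ0$.

**Assumption 2.** $T^{c_0}\le N\le T^{1/c_0}$ for some $c_0>0$.

**Assumption 3.** There is $\Delta_0>0$ such that, almost surely, $|(\phi(x,a)-\phi(x,a'))^T\theta|\ge\Delta_0$ for all $a\ne a'$.

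Assumption 3 holds, for example, with categorical metadata and no ties. Define
$$C^*=\frac{(1-\beta)^2\sigma^2}{\kappa}\sum_{a:\Delta_a>0}\frac1{\Delta_a}.$$

**Theorem 1.** *Under Assumptions 1–2 and any order of interactions, every $\beta$-safe algorithm has $\liminf BR(0)/\log^2T\ge C^*$. This holds even if it knows $\theta$.*

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that the order is concurrent, or that it is FIFO and $N\ge T^{1-\beta}$. Then ATP satisfies*
$$\sup_{0\preceq\Sigma\preceq I}BR(\Sigma)=O(NT^\beta\log^3T),\qquad\limsup\frac{BR(0)}{\log^2T}\le\frac{(1+2\eta)(1+\eta)^2}{(1-2\eta)^2(1-\eta)}\,C^*.$$

As $\eta$ is arbitrary, $C^*$ is the optimal constant. Only dominated arms contribute, because any other arm can be audited for free where it is best. For $\beta=0$, a dominated arm costs $(\log T)/(2\kappa)$ times its single-task Lai–Robbins price $2\sigma^2(\log T)/\Delta_a$.

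**MTTS with a learned variance.** Consider a treatment and a known control, in the concurrent order and under Assumption 2:
$$K=2,\qquad\phi(x,1)=0,\qquad\phi(x,2)=1,\qquad\theta=-\Delta<0,\qquad\Sigma=\operatorname{diag}(0,s).\tag{5}$$
The agent knows this form of $\Sigma$ and uses the prior $\theta\sim\mathcal N(0,1)$. Safety is required only over $s\in[0,1]$.

At each decision a *variance rule* draws a value $\tilde s\ge0$. Its law may depend on $N$, $T$, the past rewards of arm 2, and which of those rewards came from the same task. MTTS then samples $r_{i,2}$ from its posterior given $s=\tilde s$, and pulls arm 2 if the sample is positive. This covers empirical Bayes, penalized estimates and upper confidence limits for $s$. It also covers exact posterior sampling under any hyperprior on $s$, including one tuned to $N$ and $T$.

**Theorem 3.** *In (5), if MTTS with some variance rule is $\beta$-safe, then*
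$$\liminf\frac{BR(0)}{\log^3T}\ge\frac{64(1-\beta)^3\sigma^4}{27\Delta^3}.$$

The next two results describe the two standard rules.

**Proposition 1 (Empirical Bayes).** *In (5), let $\tilde s$ maximize the marginal likelihood, with $\sigma$ held at its true value. Then $\sup_{s\le1}BR(\operatorname{diag}(0,s))\ge NT^{1-o(1)}$.*

**Proposition 2 (Hyperprior).** *In (5), let $\tilde s$ be drawn from the posterior under a fixed hyperprior whose absolutely continuous part has density bounded below near zero. At $\Sigma=0$, the realized regret divided by $\log^3(NT)$ converges in probability to $64\sigma^4/(27\Delta^3)$.*

Proposition 2 includes half-Cauchy priors on $\sqrt s$. It also allows an atom at the true value $s=0$, which does not change the limit. For comparison, if $s=0$ is known, UCB on the pooled data has regret $O(\log T)$.

## 6 Discussion

Thompson sampling tries an arm where it might be best, whereas a variance component is learned efficiently by trying the arm again in the same task. Theorem 3 shows that a better variance estimator cannot make up for the missing repetitions.

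The results are asymptotic and rely on Gaussian random effects. Uniformity in $\Sigma$ matters, since the hard alternatives have variance of order $1/\log T$. We have no closed form for $\kappa$, and we do not prove that the algorithm of Proposition 2 is safe.

## A Main Proof

The positive constants $c,C$ may depend on the fixed instance, $\beta$ and $\eta$, but not on $T$ or $\Sigma$. We first state the lemmas, and prove them in Appendix B.

For the lower bounds, fix a dominated arm $a$ and let $n$ be its total number of pulls. Write $\mathbb P_s$ for the law of the metadata and history under $\Sigma=se_ae_a^T$. We use the standard consequence of data processing,
$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2.\tag{6}$$

**Lemma 1 (Overlooked tasks).** *Fix $\gamma>0$ and $\Delta$ with $\pi:=\mathbb P(\Delta(x,a)\le\Delta)>0$. Put $s=\Delta^2/(2\gamma L)$. Let $E$ be an observable event on which $n\le L^4$ and at least $\pi N/2$ tasks have $\Delta(x_i,a)\le\Delta$. Then*
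$$BR(se_ae_a^T)\ge\mathbb P_s(E)\,NT^{1-\gamma-o(1)}.$$
*In particular, $\beta$-safety implies $\log(1/\mathbb P_s(E))\ge(b-\gamma-o(1))L$.*

**Lemma 2 (Information per pull).** *For every algorithm, $\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le\kappa s\,\mathbb E_0[n]/(2\sigma^2)$.*

The upper bound needs a single design that is efficient against all variances at once.

**Lemma 3 (One stopping rule suffices).** *A rule $\tau$ with the properties stated in Section 4.2 exists.*

A *run* is a Brownian motion with a drift that is constant in time, stopped by $\tau$. The next lemma shows that errors in $\hat\theta$ cannot weaken the test.

**Lemma 4 (Validity under any centering).** *Take finitely many independent runs with drifts distributed as $\mathcal N(\zeta_j,1/\gamma)$, where the $\zeta_j$ are arbitrary. Then $\mathbb P(\sum_j\ell_\gamma^{(j)}\ge y)\le e^{-y}$ for every $y$.*

**Lemma 5 (Passing under homogeneity).** *There is $\zeta_0>0$ with the following property. Take $M\ge M_1$ independent runs with deterministic drifts in $[-\zeta_0,\zeta_0]$. With probability at least $1-Ce^{-cM}$, both (4) and $\sum_j\tau_j\le(1+\eta)M\,\mathbb E\tau$ hold.*

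**Lemma 6 (Auxiliary rules).** *Under Assumptions 1–3, the interim rule has expected regret $O(L^{3/2}\log L)$ at $\Sigma=0$. The separate UCB algorithms have expected regret $O(NL^2)$, uniformly over $0\preceq\Sigma\preceq I$.*

Finally, consider (5) with $s=0$, and let $y_1,y_2,\dots$ be the i.i.d. stream of arm-2 rewards. Call a task *fresh* if arm 2 has not been pulled in it. Let $p_k$ be the probability that MTTS pulls arm 2 in a fresh task when $y_1,\dots,y_k$ came from distinct tasks. Given the stream, let $G_k\ge1$ be independent geometric variables with means $1/p_k$, and set $J_k=G_0+\dots+G_{k-1}$. For convenience, let the concurrent order continue beyond decision $NT$.

**Lemma 7 (MTTS does not repeat).** *For every variance rule there is a coupling under which, with probability tending to one, the first $\lceil L^4\rceil$ pulls of arm 2 occur at decisions $J_1,J_2,\dots$ and in distinct tasks.*

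### Proof of Theorem 1

Fix a dominated arm $a$ and $\Delta>\Delta_a$, and take $\gamma=b/2$. Pass to a subsequence attaining $\liminf\mathbb E_0[n]/L^2$, which we may assume is finite.

Let $E$ be the event defined by the two conditions in Lemma 1. Markov's inequality and the law of large numbers give $\mathbb P_0(E)\to1$. By (6) and Lemmas 1–2,
$$\Big(\frac b2-o(1)\Big)L\le\frac{\kappa}{2\sigma^2}\cdot\frac{\Delta^2}{bL}\,\mathbb E_0[n].$$
Letting $\Delta\downarrow\Delta_a$ gives $\liminf\mathbb E_0[n]/L^2\ge b^2\sigma^2/(\kappa\Delta_a^2)$. Each pull costs at least $\Delta_a$, and we sum over the dominated arms. ∎

### Proof of Theorem 2

The outcome of a stage depends only on the metadata, random effects and errors of its own tasks. We regard it as defined even when the stage is not reached.

**The pilot.** By Hoeffding's inequality and Assumption 1, the pilot design matrix has smallest eigenvalue at least $cN_k$, except with probability $Ce^{-cN_k}$. The regression errors are independent centered Gaussians of variance at most $\sigma^2+1$. Hence
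$$\mathbb P(\|\hat\theta-\theta\|>y)\le Ce^{-cN_ky^2},\qquad0<y\le1.\tag{7}$$

The set $X_a=\{x:\Delta(x,a)\le(1+\eta/8)\Delta_a\}$ has positive probability. When $\Delta_a=0$, this follows from Assumption 3. Let $\mathcal G_k$ be the event that:

- all estimated gaps are within $\eta\Delta_0/8$ of the true gaps;
- each $X_a$ contains the metadata of a pilot task and of at least $M_k$ tasks in pool $a$.

Since $M_k=o(N_k)$, we have $\mathbb P(\mathcal G_k^c)\le Ce^{-cL^{7/4}}$. By Cauchy–Schwarz and Assumption 2, these failures contribute $o(1)$ to the regret.

On $\mathcal G_k$, the greedy arm is $a^*(x)=\arg\max_a\phi(x,a)^T\theta$, and every arm has $M_k$ audited tasks. An undominated arm has $D_a=L^{-1/8}$ and is audited only where $\Delta(x,a)=0$. A dominated arm has $\Delta_a\ge\Delta_0$, so
$$(1-2\eta)\Delta_a\le D_a\le(1-\eta/2)\Delta_a,\qquad\Delta(x_i,a)\le(1+2\eta)\Delta_a\ \text{ on its audited tasks}.\tag{8}$$
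For large $T$ it follows that $D_a+D_{a^*(x)}\le\Delta(x,a)$ whenever $a\ne a^*(x)$. A greedy visit to task $i$ therefore loses at most
$$\sum_a(|\delta_{i,a}|-D_a)_+.\tag{9}$$

**Safety.** Before the final verdict, each task outside the two stages receives $O(L^2)$ visits. The $O(L^3)$ tasks inside them receive $O(L^2)$ visits each in the concurrent order, and at most $T\le NT^\beta$ each in the other case. A visit loses at most $\max_ar_{i,a}-\min_ar_{i,a}$, which has bounded mean. These visits thus cost $O(NT^\beta L^3)$. Lemma 6 covers the UCB phase.

It remains to bound (9) on the event that stage $k$ passes. Fix $i$ and $a$, and put $s=\Sigma_{aa}$. If $s<L^{-2}$, then $D_a\ge L^{-1/8}$ gives $\mathbb E(|\delta_{i,a}|-D_a)_+\le e^{-L^{7/4}/2}$, which is negligible.

Suppose $s\ge L^{-2}$. Condition on all metadata, the pilot rewards and $\delta_i$. The audits of arm $a$ in tasks other than $i$ are then independent runs with drifts $\mathcal N(\zeta_j,1/\gamma)$, where
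$$\gamma=\frac{\sigma^2}{m_as}\le\frac{D_a^2}{2sL}.$$
Task $i$ itself adds at most $\frac12\log(1+U/\gamma)$ to the sum in (4), and $1/\gamma=O(L^{5/4})$. By Lemma 4, the conditional probability that arm $a$ passes is at most
$$\sqrt{1+U/\gamma}\;T^{\gamma-b}\le L\,T^{-b}e^{D_a^2/(2s)}.$$
This bound is trivially valid when $\gamma\ge b$. On $\mathcal G_k$ we have $D_a\le C$, so
$$\mathbb E\big[(|\delta_{i,a}|-D_a)_+;\ \mathcal G_k,\ a\text{ passes}\big]\le LT^{-b}\,\mathbb E\Big[|\delta_{i,a}|\,e^{\min(\delta_{i,a}^2,\,C^2)/(2s)}\Big].$$
The last expectation equals $C^2/\sqrt{2\pi s}+\sqrt{2s/\pi}=O(L)$. Summing over arms, stages and $NT$ visits gives $O(NT^\beta L^2)$.

**Regret at $\Sigma=0$.** If $\|\hat\theta-\theta\|\le L^{-3/4}$, every audit has drift $O(\sqrt{m_a}\,L^{-3/4})=O(L^{-1/8})$. Call stage $k$ *regular* if $\mathcal G_k$ holds and the conclusions of Lemma 5 hold for every arm. By (7) and Lemma 5, stage 1 is irregular with probability at most $Ce^{-cL^{1/4}}$. Stage 2 is irregular with probability at most $Ce^{-cL^{3/2}}$.

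Consequently, ATP reaches UCB or commits to a wrong greedy arm with probability $o(1/(NT))$. The pilots and audits make $O(L^4)$ pulls in all, so they contribute $o(1)$ on the event that stage 1 is irregular. The first pilot and the interim rule cost $o(L^2)$.

If stage 1 is regular, it passes, and its audits of undominated arms cost nothing. By (8), its audits of a dominated arm cost at most
$$(1+2\eta)\Delta_a\cdot m_a\cdot(1+\eta)M_1\mathbb E\tau\le(1+o(1))\,\frac{(1+2\eta)(1+\eta)^2}{(1-2\eta)^2(1-\eta)}\cdot\frac{b^2\sigma^2L^2}{\kappa\Delta_a}.$$
Summing over the dominated arms completes the proof. ∎

### Proof of Theorem 3

Stop the history when the algorithm first selects arm 2 in a task that is not fresh, before that reward is seen. Under $\mathbb P_s$, each arm-2 reward in the stopped history is $\mathcal N(-\Delta,\sigma^2+s)$, independently of the past. Let $g(u)=\log(1+u)-u/(1+u)\le u^2/2$. By the chain rule, the divergence between the stopped histories under $\mathbb P_0$ and $\mathbb P_s$ is at most
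$$\tfrac12g(s/\sigma^2)\,\mathbb E_0[n]\le\frac{s^2}{4\sigma^4}\,\mathbb E_0[n].\tag{10}$$

As before, we may assume $\mathbb E_0[n]=O(L^3)$ along a subsequence attaining the limit inferior. Let $E$ be the event that $n\le L^4$ and all pulls of arm 2 are in distinct tasks. It is determined by the stopped history. Markov's inequality and Lemma 7 give $\mathbb P_0(E)\to1$.

With $s=\Delta^2/(2\gamma L)$, Lemma 1, (6) and (10) yield
$$\mathbb E_0[n]\ge(16-o(1))\,\gamma^2(b-\gamma)\,\sigma^4L^3/\Delta^4.$$
Take $\gamma=2b/3$ and multiply by $\Delta$. ∎

## B Proof of Lemmas and Propositions

### B.1 Proof of Lemma 1

On $E$, at least $\pi N/2-L^4$ tasks have $\Delta(x_i,a)\le\Delta$ and no pull of arm $a$. The likelihood does not involve their random effects, so given the history these are still $\mathcal N(0,s)$. Every visit to such a task loses at least $(\delta_{i,a}-\Delta)_+$. The mean of this loss is at least $s\,\mathbb P(\delta_{i,a}>\Delta+s)=T^{-\gamma-o(1)}$. ∎

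### B.2 Proof of Lemma 2

Under $\mathbb P_0$, represent the sum of the first $j$ errors of arm $a$ in task $i$ as $\sigma^2s^{-1/2}W^{(i)}_{js/\sigma^2}$, with independent Brownian motions $W^{(i)}$. Let $n_i$ be the final number of such pulls, and put $\tau_i=n_is/\sigma^2$.

Given the random effects, the likelihood ratio factorizes over tasks. Integrating them out gives
$$\log\frac{d\mathbb P_0}{d\mathbb P_s}=\sum_i\ell_1\big(\tau_i,W^{(i)}_{\tau_i}\big).$$
Fix all randomness other than $W^{(i)}$. Whether the algorithm ever requests sample $j+1$ is then determined by the first $j$ samples. So $\tau_i$ is a bounded stopping time for $W^{(i)}$. By (2) and the definition of $\kappa$, term $i$ has mean at most $\kappa\,\mathbb E_0[\tau_i]/2$. ∎

### B.3 Proof of Lemma 3

Choose a bounded stopping time whose ratio in the definition of $\kappa$ exceeds $(1-\eta)\kappa$. Rounding it up to a sufficiently fine grid $\{h,\dots,U\}$ preserves this. Hence the maximum of $\mathbb E[2\ell_1(\tau,W_\tau)-(1-\eta)\kappa\tau]$ over grid-valued stopping times is positive. By backward induction, it is attained by a rule that looks only at $(u,|W_u|)$ on the grid.

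For this rule, (2) shows that $\psi$ is positive, decreasing, differentiable and convex. Moreover,
$$\psi(\gamma)\le\min\big\{\tfrac12\log(1+U/\gamma),\ U^2/(4\gamma^2)\big\},$$
so $\gamma\psi(\gamma)$ has a maximizer $\gamma_*\in(0,\infty)$. It satisfies
$$\gamma_*\psi(\gamma_*)\ge\psi(1)\ge(1-\eta)\kappa\,\mathbb E\tau/2.$$
Brownian rescaling of time by $\lambda$ multiplies $\gamma_*$ and $\mathbb E\tau$ by $\lambda$, and leaves $\psi(\gamma_*)$ unchanged. We may therefore arrange $\gamma_*=b/2$ while keeping $\gamma_*\psi(\gamma_*)\ge(1-\eta)\kappa\,\mathbb E\tau/2$.

Maximality gives $\psi'(\gamma_*)=-\psi(\gamma_*)/\gamma_*$. By convexity, $\psi$ lies above its tangent:
$$\psi(\gamma)\ge\psi(\gamma_*)\,\frac{2\gamma_*-\gamma}{\gamma_*}=\frac{4\gamma_*\psi(\gamma_*)}{b^2}\,(b-\gamma).$$
This proves (3) for $\gamma\le b$, and it is trivial for $\gamma>b$. ∎

### B.4 Proof of Lemma 4

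By independence and Markov's inequality, it suffices to show $\mathbb E\,e^{\ell_\gamma(\tau,W_\tau)}\le1$ for one run. Change to zero drift using (1), and use the invariance of $\tau$ under $W\mapsto-W$. The expectation becomes $\mathbb E\,F(\tau,W_\tau)$ for a standard Brownian motion, where
$$F(u,w)=e^{-\gamma\zeta^2u/(2(\gamma+u))}\cosh z,\qquad z=\frac{\gamma\zeta w}{\gamma+u}.$$
Direct differentiation gives
$$\partial_uF+\tfrac12\partial_w^2F=-e^{-\gamma\zeta^2u/(2(\gamma+u))}\,\frac{z\sinh z}{\gamma+u}\le0.$$
So $F(u,W_u)$ is a nonnegative supermartingale starting at $1$, and optional stopping applies. ∎

### B.5 Proof of Lemma 5

First take zero drifts, and write $\bar\ell_\gamma=M^{-1}\sum_j\ell_\gamma^{(j)}$. The variable $\tau$ is bounded and $W_\tau^2$ has an exponential moment. Each of the finitely many averages below therefore concentrates, with failure probability $Ce^{-cM}$. In particular, we may assume that the bound on $\sum_j\tau_j$ holds and that the average of $W_\tau^2$ is at most $U+1$.

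Since $\tau\ge h$, there is then a constant $\gamma_0\in(0,b)$ such that, for all $\gamma\le\gamma_0$,
$$\bar\ell_\gamma\ge\frac12\log\frac h\gamma-\frac{U+1}{2h}\ge\frac{2U}b\ge\frac{bL}M.$$
On $[\gamma_0,b]$, both $\bar\ell_\gamma$ and $\psi$ are $C$-Lipschitz, and $\psi\ge\psi(b)>0$. Concentration on a fixed finite net gives $\bar\ell_\gamma\ge\psi(\gamma)/(1+\eta)$ throughout this interval. By (3) and $M\ge M_1$, condition (4) follows.

With drifts in $[-\zeta_0,\zeta_0]$, the likelihood ratio against zero drifts has second moment at most $e^{MU\zeta_0^2}$. By Cauchy–Schwarz, the failure probability is at most $(Ce^{-cM+MU\zeta_0^2})^{1/2}$. Take $\zeta_0$ small. ∎

### B.6 Proof of Lemma 6

Each recorded pull multiplies $\det V$ by at least $1+L^{-3/2}$. After $j$ such pulls, $\det V\le(1+Cj)^d$. Hence there are $O(L^{3/2}\log L)$ of them.

At $\Sigma=0$, give the interim rule its own independent error sequence, which does not change the law of the process. Its design is independent of that sequence. At a greedy step, each prediction is thus conditionally Gaussian, with bias at most $\|\theta\|L^{-3/4}$ and standard deviation at most $\sigma L^{-3/4}$. By Assumption 3, a mistake has probability at most $Ce^{-cL^{3/2}}=o(1/(NT))$.

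UCB tuned to horizon $T$ pulls an arm of gap $y>0$ at most $3+16\sigma^2L/y^2$ times in expectation [19, proof of Theorem 7.1]. Write $Z_{aa'}=r_{i,a}-r_{i,a'}$. Given $r_i$, the regret of UCB is at most
$$\sum_{a\ne a'}\Big(3|Z_{aa'}|+\min\{T|Z_{aa'}|,\ 16\sigma^2L/|Z_{aa'}|\}\Big).$$
Given $x_i$, the variable $Z_{aa'}$ is Gaussian with mean at least $\Delta_0$ in absolute value. Whatever its variance, its density on $[-\Delta_0/2,\Delta_0/2]$ is at most $1/\Delta_0$. Integration gives $O(L^2)$ per task. ∎

### B.7 Proof of Lemma 7

Put $\bar n=\lceil L^4\rceil$ and $Y=L^{1/4}$. Condition on a stream with $\max_{k\le\bar n}|y_k|\le Y$. This event has probability tending to one.

**Comparing tasks.** Given $\tilde s=s$ and $k\le\bar n$ rewards from distinct tasks, the posterior of $\theta$ is $\mathcal N(m,q)$, where
$$m=\frac{\sum_{j\le k}y_j}{\sigma^2+s+k},\qquad q=\frac{\sigma^2+s}{\sigma^2+s+k}.\tag{11}$$
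Note that $|m|\le Y$. A fresh task has posterior $\mathcal N(m,v)$ with $v=q+s$. Put $\lambda=s/(\sigma^2+s)$. The task that produced $y_j$ has posterior mean $m+\lambda(y_j-m)\le m+2Y\lambda$ and variance $(1-\lambda)^2q+\lambda\sigma^2\le v$.

Let $Q$ be the standard normal tail, $z=-m/\sqrt v$ and $w=2Y\lambda/\sqrt v$. Since $\lambda\le\min(1,v/\sigma^2)$, we have $w\le2Y/\sigma$ and $|z|w\le2Y^2/\sigma^2$. A fresh task pulls arm 2 with probability $Q(z)$.

If $z\le w$, this probability is at least $Q(2Y/\sigma)$. If $z>w$, a used task pulls with probability at most $Q(z-w)\le e^{w(z+1)}Q(z)$, because the normal hazard rate at $x\ge0$ is at most $x+1$. In both cases the ratio of used to fresh probabilities is at most some $\rho=e^{O(\sqrt L)}\ge1$ that does not depend on $s$. Averaging over $\tilde s$, a used task pulls with probability at most $\rho p_k$.

**Coupling.** Drive the decisions by i.i.d. uniform variables $\omega_j$, and let $J_{k+1}=\min\{j>J_k:\omega_j\le p_k\}$. The conclusion holds unless, for some $1\le l\le k<\bar n$, there is a decision $j$ with
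$$j\in(J_k,J_{k+1}],\qquad j\equiv J_l\pmod N,\qquad\omega_j\le\rho p_k.\tag{12}$$
A geometric variable with parameter $p$ gives each residue class modulo $N$ probability at most $p+1/N$. Also, with probability at least $1-\bar ne^{1-L}$, we have $G_u\le L/p_u$ for all $u<\bar n$. Call this event $\mathcal F$.

If $p_k\le N^{-1/2}$, summing $(1-p_k)^{j-J_k-1}\rho p_k$ over the residue class bounds the probability of (12) by $\rho(p_k+1/N)\le2\rho N^{-1/2}$.

If $p_k>N^{-1/2}$, then $G_k\le L\sqrt N$ on $\mathcal F$, and there are two cases.

- Suppose $p_u>N^{-3/4}$ for all $l\le u<k$. On $\mathcal F$ we have $J_{k+1}-J_l\le\bar nLN^{3/4}<N$, so (12) is impossible.
- Otherwise $J_k-J_l$ has an independent geometric summand with parameter at most $N^{-3/4}$. On $\mathcal F$, (12) requires $J_k-J_l$ to lie in one of at most $L\sqrt N$ residue classes. This has probability at most $2LN^{-1/4}$.

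Since $\bar n^2\rho L=N^{o(1)}$, a union bound finishes the proof. ∎

### B.8 Proof of Proposition 1

For $k$ rewards from distinct tasks, let $\bar y$ be their mean, $S=\sum_j(y_j-\bar y)^2$ and $v=\sigma^2+s$. Up to a constant, minus twice the log marginal likelihood is
$$(k-1)\log v+\frac Sv+\log(v+k)+\frac{k\bar y^2}{v+k}.\tag{13}$$
A minimizer either equals $\sigma^2$ or is a stationary point. At a stationary point,
$$(k-1)v\le S+\frac{k\bar y^2v^2}{(v+k)^2}\le S+\frac{\bar y^2v}4.$$

Take $k=\lceil L^{5/2}\rceil$. Under $\mathbb P_0$ we have $S=k\sigma^2+O_P(\sqrt k)$, so $\tilde s=O_P(L^{-5/4})$. In (11), $m\to-\Delta$ in probability and $q=O_P(1/k)$. Hence $p_k\le e^{-L^{9/8}}$ with probability tending to one.

Let $E$ be the event that arm 2 is pulled at most $k$ times, always in distinct tasks. Since $NTp_k\to0$ in probability, Lemma 7 gives $\mathbb P_0(E)\to1$.

Fix $\gamma>0$ and put $s=\Delta^2/(2\gamma L)$. Stop the history as in (10), and also before the reward of pull $k+1$. The divergence is then at most $ks^2/(4\sigma^4)=O(\sqrt L)$. By (6), $\mathbb P_s(E)\ge T^{-o(1)}$. Lemma 1 gives regret at least $NT^{1-\gamma-o(1)}$, and $\gamma$ is arbitrary. ∎

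### B.9 Proof of Proposition 2

Put $u=s/\sigma^2$. Almost surely, $\bar y\to-\Delta$ and $S/\sigma^2=k+O(\sqrt{k\log k})$. By (13), the marginal likelihood ratio $\Lambda_k(s)$ against $s=0$ satisfies, uniformly in $s$,
$$-2\log\Lambda_k(s)=k\,g(u)+O\Big(\sqrt{k\log k}\,\frac u{1+u}+1+g(u)\Big)=(1+o(1))\,k\,g(u)+O(\log^2k).$$
The second equality uses $g(u)\ge u^2/(2(1+u)^2)$. The hyperprior gives $[0,1/k]$ mass at least $c/k$, so the posterior normalizing constant is $e^{O(\log^2k)}$.

The numerator of $p_k$ is the prior integral of $\Lambda_k(s)\,Q(-m/\sqrt{q+s})$. The range $u>k^{-1/4}$ contributes at most $e^{-c\sqrt k}$. On the remaining range, (11) shows that the integrand is
$$\exp\Big\{-(1+o(1))\Big[\frac{ku^2}4+\frac{\Delta^2}{2\sigma^2(u+1/k)}\Big]+O(\log^2k)\Big\}.$$
The minimum of the bracket is $(c_*+o(1))k^{1/3}$, where $c_*=\frac34(\Delta/\sigma)^{4/3}$. The bracket has this asymptotic value throughout an interval of length $1/k$ around $u=(\Delta^2/(\sigma^2k))^{1/3}$, and that interval has prior mass at least $c/k$. Therefore $k^{-1/3}\log(1/p_k)\to c_*$ almost surely.

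Given the stream, $J_k\ge G_{k-1}$ and $J_k$ has mean $\sum_{j<k}1/p_j$. It follows that $k^{-1/3}\log J_k\to c_*$ in probability. On the event of Lemma 7, for $k\le L^4$ we have $n\ge k$ exactly when $J_k\le NT$. Thus $n/\log^3(NT)\to c_*^{-3}=64\sigma^4/(27\Delta^4)$ in probability. The realized regret is $\Delta n$. ∎
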